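\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}

\title{Optimal Spectral Projection for Quantum Principal Component Analysis beyond the Power-Iteration Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Filtered Spectral Projection Algorithm (FSPA) of Hossain and Bhattacharjee reaches the dominant eigenspace of a block-encoded operator with $\bO(\ln(1/\alpha\epsilon)/g)$ postselected oracle calls. Here $g=\ln(\lambda_1/\lambda_2)$, $\alpha$ is the initial overlap, and $\epsilon$ is the infidelity. We improve this bound in the same cost model and keep invariance under spectral rescaling. For any $K\ge1$, with $G=\ln(\lambda_1/\lambda_{K+1})$ and both gaps capped at $1$, a filter on $K$ registers needs only
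\[
\bO\!\left(\frac{K^2\ln(1/\epsilon)\ln^2(2G/g)+K\ln(1/\alpha)}{G}\right)
\]
calls. The choice $K=1$ is the FSPA bound. For every density matrix whose leading eigenvalue is bounded below by a constant, the gap dependence falls from $1/g$ to $\ln^2(1/g)$. For small enough $g/G$ and $\alpha$, we prove a lower bound against all postselected algorithms that matches in all five parameters, up to an absolute constant. A second algorithm needs no bound on $K$. Given a circuit for a warm start of constant overlap, it uses $g^{-1/2-o(1)}\ln(1/\epsilon)$ calls on every spectrum, and the exponent $1/2$ is optimal.
\end{abstract}

\section{Introduction}

Quantum principal component analysis (qPCA) seeks the leading eigenspace of a density operator $\rho$ in quantum form~\cite{lmr}. Hossain and Bhattacharjee~\cite{hb} proposed to reach this eigenspace without estimating any eigenvalue. Their algorithm, FSPA, repeatedly applies a block-encoding of $\rho$ and postselects its ancilla. Their main theorem states that overlap $\alpha$ is raised to $1-\epsilon$ by
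\begin{equation}\label{eq:fspa}
\bO\!\left(\frac{\ln(1/\epsilon)+\ln(1/\alpha)}{g}\right),\qquad g=\ln(\lambda_1/\lambda_2),
\end{equation}
oracle calls. The output is the same for $\rho$ and $c\rho$, a property they call \emph{magnitude invariance}. They also state that \eqref{eq:fspa} is optimal. Their argument bounds the progress of the update $|\phi\rangle\mapsto\rho|\phi\rangle$ and does not cover other circuits.

Magnitude invariance is a real obstacle to improvement. A Chebyshev filter converges faster, but it must be told where the gap lies. The only homogeneous polynomials in one variable are monomials, and these give FSPA again.

Our starting point is that one register can serve as the reference scale for another. The operator $\rho\otimes I-c\,I\otimes\rho$ is homogeneous, costs one call, and vanishes at a prescribed \emph{ratio} of eigenvalues. Products of such operators can compare two nearly equal eigenvalues without locating either.

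We obtain four results. \textbf{(i)} A tournament among $K$ registers makes the call count polylogarithmic in the gap inside a leading cluster of $K$ eigenvalues (Theorem~\ref{thm:upper}). \textbf{(ii)} Every density matrix can therefore be handled with $\bO(\lambda_1^{-2}\ln(1/\epsilon)\ln^2(2/g))$ calls and no warm start (Corollary~\ref{cor:density}). \textbf{(iii)} Theorem~\ref{thm:upper} is optimal among all postselected algorithms when the gap ratio and overlap are small (Theorem~\ref{thm:lower}). The case $K=1$ proves that \eqref{eq:fspa} is worst-case optimal for small overlaps. \textbf{(iv)} For constant overlap, \eqref{eq:fspa} is not optimal even in the worst case: the correct exponent of $1/g$ is $1/2$ (Theorem~\ref{thm:warm} and Proposition~\ref{prop:sqrt}).

As in~\cite{hb}, we count the oracle calls in an accepted run. This measures the length of the circuit. It does not include repetitions after failed postselection.

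\section{Related Work}

\textit{Eigenstate filtering.}---
Filters built from singular value transformation~\cite{gslw} use $\bO(\Delta^{-1}\ln(1/\alpha\epsilon))$ calls per run when the target eigenvalue is known, where $\Delta=\lambda_1-\lambda_2$~\cite{lt}. Variants of power iteration are implemented in~\cite{klym}. When failed runs are charged and a threshold in the gap is given, Chen, Gao, Wang and Zhou~\cite{cgwz} showed that the optimal expected cost is $\Theta(\Delta^{-1}(\alpha^{-1/2}+\ln(1/\epsilon)))$; see also~\cite{jsww,sw}. We claim no improvement in that measure. Protocols on several copies appear in~\cite{lst,szps}, for variance reduction and imaginary-time evolution.

\textit{Classical iteration.}---
Chebyshev iteration takes $\bO(g^{-1/2}\ln(1/\alpha\epsilon))$ steps if the gap has been located. The Lanczos method removes that requirement, and subspace iteration converges at a rate set by $\lambda_{K+1}/\lambda_1$~\cite{saad}. Logarithmic dependence on gaps inside a cluster is known for single-vector Krylov methods~\cite{mmm}. These methods motivate ours, but they compute an inner product once and reuse it for free. A postselected circuit pays for each use. For example, the Hankel determinant formula for the $k$th Lanczos vector has degree $\Theta(k^2)$ in $\rho$, which cancels the acceleration. We know of no earlier magnitude-invariant circuit that improves the $1/g$ in \eqref{eq:fspa}.

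\textit{Postselection and rational approximation.}---
Our pairwise comparison uses the geometrically spaced zeros of Newman's approximation to the sign function~\cite{newman}. The link between such approximations and postselection is due to Aaronson~\cite{aar} and Mahadev and de Wolf~\cite{mw}, who used it for Majority. Our lower bounds use the polynomial method~\cite{bbcmw,mp,ns}. Lemma~\ref{lem:one} is a local form of Newman's lower-bound argument. Lemma~\ref{lem:chain} adapts Beigel's argument for ODD-MAX-BIT~\cite{beigel}. Proposition~\ref{prop:sqrt} hides a parity along a path, as in~\cite{bacs}.

\section{Tournament Spectral Projection Algorithm}

\textit{Block-encoding framework.}---
The oracle is a unitary $U_\rho$ with $\kappa$ ancilla qubits and $(\langle0|\otimes I)U_\rho(|0\rangle\otimes I)=\rho$, where $\rho\ne0$ is positive semidefinite of dimension $d$. The encoding and all gates are exact. A \emph{postselected algorithm} is a circuit with $T$ calls to $U_\rho$, its inverse, or their controlled versions, which finally accepts or rejects. Its output $\omega$ is the state of a designated register conditioned on acceptance.

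Write $\rho_a$ for $\rho$ acting on register $a$. For $c\in[-1,1]$, one call implements
\begin{equation}\label{eq:gadget}
(\rho_a-c\rho_b)/\sqrt{2(1+c^2)}.
\end{equation}
To do so, prepare a control qubit in $|+\rangle$ and swap registers $a,b$ conditioned on it. Apply $\rho$ to register $a$ by postselection and repeat the controlled swap. Then postselect the control on $(|0\rangle-c|1\rangle)/\sqrt{1+c^2}$.

\textit{Problem setting.}---
Let $\lambda_1>\lambda_2>\cdots$ be the \emph{distinct} eigenvalues of $\rho$, continued by zeros when the list ends. Multiplicities are arbitrary. Let $\Pi$ project onto the eigenspace of $\lambda_1$. For $K\ge1$ and $0<g\le G\le1$, write $\rho\in\cC(K,g,G)$ if
\[
\lambda_2\le e^{-g}\lambda_1,\qquad \lambda_{K+1}\le e^{-G}\lambda_1 .
\]
The class $\cC(1,g,g)$ imposes only the gap assumed in \eqref{eq:fspa}. We are given copies of a state $\sigma$ with $\tr(\Pi\sigma)\ge\alpha$, and an error $0<\epsilon\le1/4$. An algorithm \emph{succeeds} if, for every block-encoding of $\rho$, it accepts with positive probability and $\tr(\Pi\omega)\ge1-\epsilon$.

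Set
\begin{gather*}
m=\lceil\ln(3/\epsilon)\rceil,\qquad J=\lceil\log_2(G/g)\rceil,\qquad n=Jm+1,\qquad h=\lceil m/G\rceil,\\
k=\left\lceil\frac{(K-1)n\ln(4G/g)+\ln(2K/\alpha\epsilon)}{G}\right\rceil,\qquad s_*=Ge^{-kG}.
\end{gather*}
Let $\mathcal S$ be the multiset containing $s_*$ once and each of $g,2g,\dots,2^{J-1}g$ exactly $m$ times. Its $n$ elements lie in $(0,G]$. Define
\begin{equation}\label{eq:W}
C(x,y)=x^h\prod_{s\in\mathcal S}(x-e^{-s}y),\qquad
W(x_1,\dots,x_K)=\prod_{a}x_a^k\prod_{a<b}C(x_a,x_b).
\end{equation}

\begin{algorithm}[H]
\caption{Tournament Spectral Projection Algorithm (TSPA)}
\begin{algorithmic}[1]
\Require $U_\rho$, $K$ copies of $\sigma$, parameters $g,G,\alpha,\epsilon$
\State Apply $\rho$ to each register $k$ times
\For{each pair $a<b$}
\State Apply $\rho_a$ a further $h$ times
\State Apply $\rho_a-e^{-s}\rho_b$ for each $s\in\mathcal S$, using \eqref{eq:gadget}
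\EndFor
\State \Return register $1$ if every postselection succeeded
\end{algorithmic}
\end{algorithm}

The powers $x_a^k$ confine the registers to the leading cluster. The factor with $s=s_*$ discourages two registers from holding the same eigenvalue, so that some register holds $\lambda_1$. The remaining factors favour the orderings in which this register comes first.

\textit{Structural properties.}---

\begin{proposition}[Magnitude Invariance and Pairwise Comparison]\label{prop:compare}
TSPA has the same output for $\rho$ and $c\rho$, for any $c>0$. Moreover, if $x>0$ and $0\le y\le e^{-g}x$, then $|C(y,x)|\le e^{-m}C(x,y)$.
\end{proposition}

\begin{proof}
The accepted branch applies a multiple of $W(\rho_1,\dots,\rho_K)$, and $W$ is homogeneous. The second claim is clear for $y=0$. Otherwise let $t=\ln(x/y)\ge g$. Convexity of $\sinh$ on $[0,\infty)$ gives
\[
\frac{|y-e^{-s}x|}{x-e^{-s}y}=\frac{\sinh(|s-t|/2)}{\sinh((s+t)/2)}\le\frac{|s-t|}{s+t}\le1 .
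\]
If $t<G$, some $s=2^lg$ with $l<J$ satisfies $s\le t\le2s$. Each of its $m$ copies contributes a ratio of at most $1/3$. If $t\ge G$, then $(y/x)^h\le e^{-m}$.
\end{proof}

\begin{theorem}[Oracle Complexity of TSPA]\label{thm:upper}
If $\rho\in\cC(K,g,G)$ and $\tr(\Pi\sigma)\ge\alpha$, then TSPA succeeds with
\begin{equation}\label{eq:main}
T=Kk+\binom K2(h+n)=\bO\!\left(\frac{K^2\ln(1/\epsilon)\ln^2(2G/g)+K\ln(1/\alpha)}{G}\right)
\end{equation}
calls. The implied constant is absolute. If $\sigma=|\phi_0\rangle\langle\phi_0|$, the output has fidelity at least $1-\epsilon$ with $\Pi|\phi_0\rangle/\|\Pi|\phi_0\rangle\|$.
\end{theorem}

\begin{proof}
The number of calls is the degree of $W$. For the error bound, rescale so that $\lambda_1=1$. Let $p(x)$ be the weight of $\sigma$ on the eigenspace of $x$. Give each tuple $\mathbf x$ of $K$ eigenvalues the weight $W(\mathbf x)^2\prod_ap(x_a)$. Let $Z$ be the total weight of tuples with $x_1=1$. Let $Z_1$ be that of the other tuples containing a $1$, and $Z_2$ that of the tuples containing no $1$. Then
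\[
\tr(\Pi\omega)=\frac{Z}{Z+Z_1+Z_2},\qquad Z\ge\alpha^KW(1,\dots,1)^2>0 .
\]
It suffices to show $Z_1,Z_2\le\epsilon Z/2$.

Suppose the first $1$ in $\mathbf x$ is at position $i\ge2$. Move it to the front and keep the order of the other entries. For fixed $i$ this map is injective and preserves $\prod_ap(x_a)$. It replaces $i-1$ factors $C(x_a,1)$ by $C(1,x_a)$ and changes no other factor. By Proposition~\ref{prop:compare},
\[
Z_1\le Z\sum_{i\ge2}e^{-2m(i-1)}\le\epsilon Z/2 .
\]

Now suppose $\mathbf x$ contains no $1$. We may assume it contains no $0$, since otherwise $W(\mathbf x)=0$. We will choose a position $i$ and form $\mathbf x'$ by deleting $x_i$ and inserting $1$ at the front, so that
\begin{equation}\label{eq:replace}
|W(\mathbf x)|\le\delta\,|W(\mathbf x')|,\qquad \delta:=e^{-kG}(4G/g)^{(K-1)n}\le\frac{\alpha\epsilon}{2K}.
\end{equation}
We use two estimates. First, each of the $K-1$ new factors satisfies $C(1,x_a)\ge(1-e^{-g})^n\ge(g/2)^n$. Second, if $v\ge G$ and $x,y\in[e^{-v},1]$, then $|x-e^{-s}y|\le1-e^{-2v}\le2v$ for all $s\in\mathcal S$.

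If the smallest entry is $e^{-v}$ with $v\ge G$, let $i$ be its position. Then
\[
|W(\mathbf x)|\le e^{-kv}(4v/g)^{(K-1)n}|W(\mathbf x')|.
\]
The prefactor decreases for $v\ge G$ because $kG\ge(K-1)n$. This gives \eqref{eq:replace}.

Otherwise all $K$ entries lie in $(e^{-G},1)$. This interval contains at most $K-1$ distinct eigenvalues, so two entries coincide. Let $i$ be the position of one of them. For that pair, the factor with $s=s_*$ is at most $s_*$. Bounding the other deleted linear factors by $2G$ gives the prefactor $(s_*/2G)(4G/g)^{(K-1)n}\le\delta$, and \eqref{eq:replace} holds again.

The triple $(i,x_i,\mathbf x')$ determines $\mathbf x$. The weight of $\mathbf x$ is at most $\delta^2p(x_i)/\alpha$ times that of $\mathbf x'$. Summing over triples gives $Z_2\le K\delta^2Z/\alpha\le\epsilon Z/2$.

For a pure input, each register stays in the span of the eigenspace components of $|\phi_0\rangle$. On that span $\Pi$ has rank one, which proves the last claim.
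\end{proof}

\noindent\textit{Remark.} Taking $K=1$ and $G=g$ recovers \eqref{eq:fspa}, including its version for a degenerate dominant eigenspace. For density matrices, a suitable cluster bound follows from the trace.

\begin{corollary}[Density Matrices]\label{cor:density}
Given $\lambda,g\in(0,1]$, there is an algorithm that succeeds on every density matrix with $\lambda_1\ge\lambda$ and $\lambda_2\le e^{-g}\lambda_1$, needs no input state, and uses
$\bO(\lambda^{-2}\ln(1/\epsilon)\ln^2(2/g))$ calls in any dimension.
\end{corollary}

\begin{proof}
One postselected call turns $I/d$ into $\sigma=\rho^2/\tr\rho^2$. Since $\tr\rho^2\le\lambda_1$, we have $\tr(\Pi\sigma)\ge\lambda$. With $K=\lceil e/\lambda\rceil$ we have $\lambda_{K+1}\le1/(K+1)\le\lambda_1/e$. Apply Theorem~\ref{thm:upper} with $G=1$ and $\alpha=\lambda$.
\end{proof}

\textit{Circuit resources.}---

\begin{proposition}[Circuit Resources of TSPA]
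With ancillas reused after measurement, TSPA needs $K\lceil\log_2d\rceil+\kappa+1$ qubits and $\bO(T(\kappa+\ln d))$ gates and measurements besides the oracle. It accepts with probability at least
$\exp[-\bO(T(K+\ln(2/g\lambda_1)))]$.
\end{proposition}

\begin{proof}
The counts follow from the construction of \eqref{eq:gadget}. The acceptance probability is at least $4^{-T}\lambda_1^{2T}\alpha^KW(1,\dots,1)^2$. Using $1-e^{-s}\ge s/2$, we get
$-\ln W(1,\dots,1)\le\binom K2(k+n\ln(2/g))\le KT+T\ln(2/g)$. Also $K\ln(1/\alpha)\le Kk\le T$.
\end{proof}

\noindent\textit{Remark.} Fix $K,G,\alpha,\epsilon$ and $\lambda_1<1$, and let $g\to0$. TSPA then accepts with probability $\exp(-\bO(\ln^3(1/g)))$. FSPA with its $\Theta(1/g)$ calls accepts with probability $\exp(-\Omega(1/g))$. In this regime TSPA improves both quantities.

\textit{Optimality.}---
Write $B=K^2\ln(1/\epsilon)\ln^2(2G/g)/G$ for the first term of \eqref{eq:main}.

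\begin{theorem}[Oracle Complexity Lower Bound]\label{thm:lower}
There are absolute constants $c,C_0>0$ and numbers $\gamma_K>0$ with the following property. Suppose that either $K=1$ and $g=G$, or $K\ge2$ and $g\le\gamma_KG/\ln^2(e/G)$. Let $d\ge C_0B^3$ and $\alpha=1/d$. A postselected algorithm that succeeds on all $d$-dimensional density matrices in $\cC(K,g,G)$, from all pure inputs of overlap at least $\alpha$, makes
\[
T\ge c\,\frac{K^2\ln(1/\epsilon)\ln^2(2G/g)+K\ln(1/\alpha)}{G}
\]
calls. This holds even if a circuit for the input state and its inverse are free.
\end{theorem}

The algorithm need not be magnitude invariant, and its acceptance probability may be arbitrarily small. We first reduce to polynomials and then treat the two terms in turn.

\textit{Reduction to polynomials.}---
Take $\rho=\mathrm{diag}(x)$ for a probability vector $x$. The input is the uniform superposition, which is independent of $x$ and has overlap at least $1/d$. Use the block-encoding
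\[
\bigoplus_{i=1}^d\begin{pmatrix}x_i&\xi_i\sqrt{1-x_i^2}\\ \xi_i\sqrt{1-x_i^2}&-x_i\end{pmatrix}
\]
with independent uniform signs $\xi_i$. Put $N=2T$. The probability of accepting and then measuring $i$ on the output is a polynomial of degree at most $N$ in the oracle entries~\cite{bbcmw}. Averaging over the signs removes odd powers of each square root. What remains is a polynomial $Q_i(x)$ of degree at most $N$. Multiply its monomials by powers of $\sum_jx_j$ to make it homogeneous of degree $N$.

The $Q_i$ are nonnegative on $[0,\infty)^d$, and $P=\sum_iQ_i$ is not identically zero. Since $\cC(K,g,G)$ is closed under scaling,
\begin{equation}\label{eq:correct}
\sum_{i:\,x_i=\max_jx_j}Q_i(x)\ge(1-\epsilon)P(x)\qquad\text{whenever }\mathrm{diag}(x)\in\cC(K,g,G).
\end{equation}
Rescale the $Q_i$ so that the maximum of $P$ on $[0,1]^d$ is $1$, attained at $x^*$. Then
\begin{equation}\label{eq:growth}
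0\le P(x)\le(\max_ix_i)^N\qquad\text{on }[0,\infty)^d .
\end{equation}

We use two standard facts. The average of a degree-$D$ polynomial over the points of $\{0,1\}^d$ of Hamming weight $j$ is a polynomial of degree at most $D$ in $j$~\cite{mp}. Also, if $\varphi$ is a real polynomial of degree at most $D$ and $L\ge2D^2$ is a positive integer, then
\begin{equation}\label{eq:markov}
|\varphi(1)-\varphi(0)|\le\frac{4D^2}{L}\max_{j\in\{0,\dots,L\}}|\varphi(j)| .
\end{equation}
Indeed, if $M$ is this maximum and $M'=\max_{[0,L]}|\varphi'|$, Markov's inequality gives $M'\le(2D^2/L)(M+M'/2)$, as in~\cite{ns}.

\textit{The overlap term.}---

\begin{lemma}\label{lem:chain}
If $d\ge16(N+1)^2$, then $N\bigl(G+(K-1)g\bigr)\ge K\ln\dfrac{d}{16\epsilon(N+1)^2}$.
\end{lemma}

\begin{proof}
Put $\eta=4(N+1)^2/d\le1/4$ and $y_l=e^{G+(l-1)g}$ for $1\le l\le K$. Suppose $x$ has entries in $[0,1]\cup\{y_1,\dots,y_{l-1}\}$. Replace the entries in a uniformly random $j$-element set $A$ by $y_l$. For $j\ge1$ the result lies in $\cC(K,g,G)$, and its maximal entries are exactly those in $A$.

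Let $\chi(j)$ and $\psi(j)$ be the expectations of $\sum_{i\in A}Q_i$ and $\sum_{i\notin A}Q_i$ at the new point. Both are polynomials of degree at most $N+1$, with $\chi(0)=0$ and $\psi(0)=P(x)$. Let $\Phi$ be the maximum of $\chi+\psi$ over $\{0,\dots,d\}$. By \eqref{eq:correct}, $\psi(j)\le\epsilon\Phi$ for $j\ge1$, and $\psi(1)\le2\epsilon\chi(1)$. By \eqref{eq:markov}, $\chi(1)\le\eta\Phi$ and
\[
P(x)\le\psi(1)+\eta\bigl(P(x)+\epsilon\Phi\bigr)\le3\epsilon\eta\Phi+P(x)/4 .
\]
Hence some new point $x'$ has $P(x')\ge\Phi\ge P(x)/(4\epsilon\eta)$.

Start at $x^*$ and take this step for $l=1,\dots,K$. By \eqref{eq:growth}, $(4\epsilon\eta)^{-K}\le y_K^N$.
\end{proof}

\textit{The gap term.}---
Separating the two largest entries forces $P$ to be very small where they nearly coincide. Analytic continuation spreads this smallness to all $\binom K2$ pairs in the cluster. The next two lemmas make this precise.

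\begin{lemma}\label{lem:one}
There is an absolute $c_0>0$ with the following property. Let $f$ be a complex polynomial and $M_f(r)=\max_{|t|\le r}|f(t)|$. Suppose $\ell>0$, $0<t_0<t_1$, and $|f(t)|\ge e^\ell|f(-t)|$ on $[t_0,t_1]$. Then
\[
M_f(r)\le(r/r')^{c_0\ell\ln(t_1/t_0)}M_f(r')\qquad\text{for }2t_1\le r\le r'.
\]
\end{lemma}

\begin{proof}
Assume $f\not\equiv0$, and rescale so that $t_1=1/2$ and $M_f(1)=1$. Write $M_f(1/2)=|f(t_*)|=e^{-\nu}$ with $|t_*|\le1/2$. Factor
\[
f(t)=f_1(t)\prod_\zeta\frac{t-\zeta}{1-\bar\zeta t},
\]
where $\zeta$ runs over the zeros with $|\zeta|\le3/4$. By the maximum principle, $|f_1|\le1$ on the unit disc. Each fraction has modulus at most $(\frac12+\frac34)/(1+\frac38)=\frac{10}{11}$ at $t_*$. There are therefore at most $11\nu$ such zeros.

The function $-\ln|f_1|$ is nonnegative and harmonic on $|t|<3/4$, and is at most $\nu$ at $t_*$. By Harnack's inequality its gradient is $\bO(\nu)$ on $|t|\le1/2$. Each $\ln|1-\bar\zeta t|$ has gradient at most $2$ there. For all but finitely many $t\in[t_0,t_1]$, it follows that
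\[
\ell\le\ln\frac{|f(t)|}{|f(-t)|}\le\sum_\zeta\ln\frac{t+|\zeta|}{\bigl|t-|\zeta|\bigr|}+\bO(\nu t).
\]
Integrate against $dt/t$. Each summand is nonnegative and has integral at most $\pi^2/2$ over $(0,\infty)$. Thus $\ell\ln(t_1/t_0)=\bO(\nu)$. By the three-circles theorem, $\ln M_f(r)$ is convex in $\ln r$. Its slope for $r\ge1$ is therefore at least $\nu/\ln2$, which proves the claim.
\end{proof}

For $w\in\mathbb C^K$ write $|w|=\max_a|w_a|$. For $F=(q_0,\dots,q_K)$ write $\|F\|=\sum_a|q_a|$. From now on, $\ell=\ln((1-\epsilon)/\epsilon)\ge\max\{1,\frac12\ln(1/\epsilon)\}$.

\begin{lemma}\label{lem:many}
For each $K\ge2$ there is $\gamma_K'>0$ such that the following holds for all $0<\gamma\le\gamma_K'$ and $0<\epsilon\le1/4$. Let $q_0,\dots,q_K$ be polynomials on $\mathbb C^K$, nonnegative on $\mathbb R^K$, with $F(0)\ne0$. Suppose that
\begin{enumerate}
\item[(a)] permuting the variables fixes $q_0$ and permutes $q_1,\dots,q_K$ correspondingly;
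\item[(b)] $q_1(w)\ge(1-\epsilon)\|F(w)\|$ if $w\in[-1,1]^K$ and $w_1\ge w_a+\gamma$ for all $a\ge2$.
\end{enumerate}
Then
\[
\ln\frac{\max_{|w|\le1}\|F(w)\|}{\|F(0)\|}\ge\frac{c_0}{128}K^2\ell\ln^2(1/\gamma).
\]
\end{lemma}

\begin{proof}
Fix $K$, and suppose there is a sequence of counterexamples with $\gamma\to0$. Both $\epsilon$ and $F$ may vary along it. Put $\Lambda=\ln(1/\gamma)$, $u=\gamma^{1/2}$, $R=\gamma^{-1/4}$ and $\tau=c_0K^2/32$.

\emph{Step 1: rescaling.} The function $\ln\|F\|$ is plurisubharmonic. Hence $M(r)=\ln\max_{|w|\le r}\|F(w)\|$ is nondecreasing and convex in $\ln r$. For a counterexample, $M(1)-M(\gamma^{1/4})\le\tau\ell\Lambda^2/4$. So the slope of $M$ is at most $\tau\ell\Lambda$ for $r\le\gamma^{1/4}$. The symmetric plurisubharmonic function
\[
V(w)=\frac{\ln\|F(uw)\|-M(u)}{\ell\Lambda}
\]
therefore satisfies
\begin{equation}\label{eq:V}
\max_{|w|\le1}V=0,\qquad V(w)\le\tau\ln^+|w|\quad\text{for }|w|\le R .
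\end{equation}

\emph{Step 2: a bound on a real box.} Use coordinates $w=(z_2+z_1,z_2-z_1,z_3,\dots,z_K)$. Fix $r\in(0,1/2]$, and let $I_1=[r/2,r]$, $I_2=[1/4,1/2]$, and $I_a=[-1/2,0]$ for $a\ge3$. Fix $z_a\in I_a$ for $a\ge2$, and let $f(t)$ be $q_1(uw)$ at $z_1=t$.

For $t\in[\gamma^{1/2},1/2]$, hypothesis (b) gives $f(t)\ge(1-\epsilon)\|F(uw)\|$. Hypothesis (a) then gives $f(-t)=q_2(uw)\le\epsilon\|F(uw)\|$. Also $M_f(1/2)\le e^{M(u)}$. Once $2\gamma^{1/4}\le r$, Lemma~\ref{lem:one} applies with $t_0=\gamma^{1/2}$, $t_1=\gamma^{1/4}$ and $r'=1/2$. For $z_1\in I_1$ it gives
\[
\|F(uw)\|\le2f(z_1)\le2(2r)^{c_0\ell\Lambda/4}e^{M(u)} .
\]
Thus $V\le\frac{c_0}4\ln(2r)+o(1)$ on $I_1\times\dots\times I_K$.

\emph{Step 3: continuation.} For a fixed interval $I$, let $\mathcal G_I$ be the Green function of $\mathbb C\setminus I$ with pole at infinity. It is continuous, zero on $I$, positive and harmonic off $I$, and equal to $\ln|z|+\bO(1)$ at infinity. Suppose a subharmonic function is at most $\tau\ln R$ on $|z|\le R/2$ and at most $A$ on $I$, where $A$ stays bounded as $R\to\infty$. The maximum principle on the disc minus $I$ bounds it by $A+(\tau+o(1))\mathcal G_I$. Apply this to $V$ in each of $z_1,\dots,z_K$ in turn, using \eqref{eq:V}. Uniformly on compact subsets of $\mathbb C^K$, we obtain
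\begin{equation}\label{eq:cont}
V(w)\le\frac{c_0}4\ln(2r)+\tau\sum_a\mathcal G_{I_a}(z_a)+o(1).
\end{equation}

\emph{Step 4: passage to a limit.} We use the following compactness theorem~\cite[Theorem 4.1.9]{horm}. On a connected open set, a sequence of subharmonic functions that is locally uniformly bounded above either tends to $-\infty$ locally uniformly or has a subsequence convergent in $L^1_{\rm loc}$. By \eqref{eq:V}, the second case holds for $V$. The limit is represented by a symmetric plurisubharmonic function $V_\infty\not\equiv-\infty$.

Continuous upper bounds pass to $V_\infty$ almost everywhere, and then everywhere by the sub-mean inequality. So $V_\infty\le\tau\ln^+|w|$ on $\mathbb C^K$, and \eqref{eq:cont} holds for $V_\infty$ with no error term, for every $r\in(0,1/2]$. Choose $r=|z_1|$. By scaling, $\mathcal G_{I_1}(z_1)$ is then bounded by an absolute constant. By symmetry, for all $a<b$,
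\begin{equation}\label{eq:pole}
V_\infty(w)\le\frac{c_0}4\ln|w_a-w_b|+\bO(1)
\end{equation}
when $w$ stays in a bounded set and $0<|w_a-w_b|\le1$.

\emph{Step 5: counting poles.} Choose $w^*$ with distinct coordinates and $V_\infty(w^*)>-\infty$. For generic $v$, the line $w^*+zv$ meets the hyperplanes $w_a=w_b$ at $\binom K2$ distinct points $z=z_{ab}\ne0$. The function
\[
z\longmapsto V_\infty(w^*+zv)-\frac{c_0}4\sum_{a<b}\ln|z-z_{ab}|
\]
is subharmonic off these points. It is bounded above near them by \eqref{eq:pole}, so it extends to a subharmonic function on $\mathbb C$. It tends to $-\infty$ as $|z|\to\infty$, because $\frac{c_0}4\binom K2\ge c_0K^2/16>\tau$. By the maximum principle it is identically $-\infty$. This contradicts its finite value at $z=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $K\ge2$ take $\gamma_K=\min\{1/K,1/32,\gamma_K'/4\}$. We may assume $N\le B+K\ln(d)/G$, since otherwise we are done. From $K^2/G\le2B$ we get $K\le\sqrt{2B}$ and $N+1\le B(3+2\ln d)$. Since $B\le(d/C_0)^{1/3}$, a large absolute $C_0$ ensures $16K(N+1)^2\le d^{9/10}$. Lemma~\ref{lem:chain} now gives
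\begin{equation}\label{eq:first}
2NG\ge K\bigl(\ln(1/\epsilon)+\tfrac1{10}\ln d\bigr).
\end{equation}
This settles $K=1$. For $K\ge2$ it remains to prove $N=\Omega(B)$.

For $0\le j\le\lfloor d/K\rfloor$, choose disjoint $j$-element sets $A_1,\dots,A_K$ uniformly at random, and let $A_0$ be the set of remaining indices. Form $X(w)$ from $e^{-2G}x^*$ by replacing the entries in $A_a$ with $(1+w_a)^2$, for $1\le a\le K$. Define
\[
q_a(w)=\mathbb E\sum_{i\in A_a}Q_i(X(w)),\qquad 0\le a\le K .
\]
These polynomials are nonnegative on $\mathbb R^K$ and satisfy hypothesis (a) of Lemma~\ref{lem:many}.

As a function of $j$, the value $\|F(0)\|=\mathbb E\,P(X(0))$ is a polynomial of degree at most $N$. It equals $e^{-2NG}$ at $j=0$. If its maximum over the allowed $j$ is at $0$, then \eqref{eq:markov} and $\lfloor d/K\rfloor\ge8N^2$ show that its value at $1$ is at least half as large. In either case we can fix $j\ge1$ with
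\begin{equation}\label{eq:centre}
\|F(0)\|\ge\tfrac12e^{-2NG}.
\end{equation}

Put $\varrho=G/(4\ln(e/G))$. For real $w$, \eqref{eq:growth} gives $\|F(w)\|\le(1+|w|)^{2N}$. Now let $w=w'+iw''$ with $w',w''$ real and $|w|\le\varrho$. Choose unimodular $c_a$ so that $f(z)=\sum_ac_aq_a(w'+zw'')$ has $f(i)=\|F(w)\|$. The Poisson inequality for a polynomial in the upper half-plane gives
\begin{equation}\label{eq:poisson}
\ln\|F(w)\|\le\frac{2N}\pi\int_{\mathbb R}\frac{\ln(1+\varrho+\varrho|z|)}{1+z^2}\,dz=\bO\bigl(N\varrho\ln(e/\varrho)\bigr)=\bO(NG).
\end{equation}

Suppose $w$ is real, $|w|\le\varrho$, and $w_1\ge w_a+g$ for all $a\ge2$. Then $(1+w_1)^2\ge1-G/2\ge e^{-G}$, while the entries in $A_0$ are at most $e^{-2G}$. Also $2\ln\frac{1+w_1}{1+w_a}\ge\frac{2g}{1+\varrho}\ge g$. Thus $\mathrm{diag}(X(w))\in\cC(K,g,G)$, with maximal entries exactly in $A_1$. By \eqref{eq:correct}, the map $w\mapsto F(\varrho w)$ satisfies hypothesis (b) with $\gamma=g/\varrho$.

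The assumption on $g$ gives $\gamma\le\gamma_K'$ and $1/\gamma\ge\sqrt{2G/g}$. Lemma~\ref{lem:many}, \eqref{eq:centre} and \eqref{eq:poisson} yield
\[
\frac{c_0}{512}K^2\ell\ln^2(2G/g)\le\bO(NG)+\ln2 .
\]
By \eqref{eq:first}, $NG\ge\ln2$. Hence $N=\Omega(B)$ with an absolute constant.
\end{proof}

\section{Nested Chebyshev Spectral Projection}

The hard instances above have small overlap. We now show that a good warm start improves the gap exponent on every spectrum, however crowded. In this section the input is a pure state $|\phi_0\rangle$, and we may use its preparation circuit and the inverse of that circuit.

Fix an integer $n\ge8$. Let $\mathsf T_n$ be the Chebyshev polynomial of degree $n$, with zeros $c_1,\dots,c_n$, and put $\beta=1-n^{-2}$. For $A\succeq0$ let $\mu_i=\langle\phi_0|A^i|\phi_0\rangle$, and define
\begin{equation}\label{eq:nest}
\mathcal N(A)=A^2\prod_{l=1}^n(\mu_1A-\beta c_l\mu_2I)^2 .
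\end{equation}
If $\mu_1>0$, this is a positive multiple of $A^2\mathsf T_n(A/\theta)^2$, where $\theta=\beta\mu_2/\mu_1$. The edge of the Chebyshev filter is thus set by a Rayleigh quotient.

The circuit never measures this quotient. On two registers,
\[
(I\otimes\langle\phi_0|)\,(A\otimes I-\beta c_l\,I\otimes A)\,(I\otimes A)\,(I\otimes|\phi_0\rangle)=\mu_1A-\beta c_l\mu_2I .
\]
The construction of \eqref{eq:gadget} works with any postselected circuit that applies a multiple of $A$. Each linear factor in \eqref{eq:nest} therefore costs two applications of $A$, and a multiple of $\mathcal N(A)$ costs $4n+2\le5n$ applications.

\begin{algorithm}[H]
\caption{Nested Chebyshev Projection}\label{alg:nest}
\begin{algorithmic}[1]
\Require $U_\rho$, a circuit for $|\phi_0\rangle$ and its inverse, parameters $n,g,\alpha,\epsilon$
\State Let $J\ge0$ be the least integer with $n^{2J}\ge g^{-1}\alpha^{-n^2/2}$
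\State Define circuits recursively for $A^{(0)}=\rho$ and $A^{(j+1)}=\mathcal N(A^{(j)})$
\State Apply $A^{(J)}$ to $|\phi_0\rangle$ a total of $\lceil\ln(1/\alpha\epsilon)\rceil$ times
\State \Return the resulting state if every postselection succeeded
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Warm-Start Oracle Complexity]\label{thm:warm}
Suppose $\lambda_2\le e^{-g}\lambda_1$ with $0<g\le1$, and $\|\Pi|\phi_0\rangle\|^2\ge\alpha$. For every $n\ge8$, Algorithm~\ref{alg:nest} is magnitude invariant and succeeds with
\[
T\le5n\,\alpha^{-n^2/2}\,g^{-1/2-1/\ln n}\,\lceil\ln(1/\alpha\epsilon)\rceil
\]
calls to $U_\rho$ and $\bO(T)$ calls to the preparation circuit and its inverse. In particular, if $g\to0$ and $\ln(1/\alpha)=o(\ln(1/g))$, then $g^{-1/2-o(1)}\ln(1/\epsilon)$ calls suffice.
\end{theorem}

\begin{proof}
The map $\mathcal N$ is homogeneous. This gives magnitude invariance and lets us normalise each $A^{(j)}$ to have largest eigenvalue $1$.

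Consider one round, starting from an operator $A$ with dominant projector $\Pi$. Then $\alpha\le\mu_2\le\mu_1\le1$. Put $\delta=1-\mu_2/\mu_1$, so that $n^{-2}\le1-\theta\le n^{-2}+\delta$. The round maps an eigenvalue $x\in[0,1]$ to
\[
\Theta(x)=x^2\,\frac{\mathsf T_n(x/\theta)^2}{\mathsf T_n(1/\theta)^2}\in[0,x^2],\qquad\Theta(1)=1 .
\]
The dominant projector is therefore still $\Pi$. The new first moment is at most $\mu_2\le e^{-\delta}\mu_1$. All first moments lie in $[\alpha,1]$, so the values $\delta_j$ from successive rounds satisfy
\begin{equation}\label{eq:budget}
\sum_j\delta_j\le\ln(1/\alpha).
\end{equation}

Next we track the gap. Let $\Gamma$ be the minimum of $1$ and $\ln(\lambda_1(A)/\lambda_2(A))$. The function $E(x)=\ln\mathsf T_n(\max\{x/\theta,1\})$ is nondecreasing and bounds $\ln|\mathsf T_n(x/\theta)|$ from above for $x\ge0$. At $x=\theta\cosh s$ with $s>0$,
\[
\frac{dE}{d\ln x}=\frac{n\tanh(ns)}{\tanh s}.
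\]
This decreases in $s$, because $d\ln\tanh s/d\ln s=2s/\sinh2s$ is decreasing. At $x=1$ we have $\tanh s=\sqrt{1-\theta^2}$, which lies between $1/n$ and $\sqrt{2(1-\theta)}$. In particular $ns\ge1$ there. Throughout $(\theta,1]$ it follows that
\[
\frac{dE}{d\ln x}\ge\frac{n\tanh1}{\sqrt{2(1-\theta)}}\ge\frac{n}{2\sqrt{1-\theta}} .
\]
Moreover $\mathsf T_n(1/\theta)\ge1+n^2(1/\theta-1)\ge2$, so $2E(1)>1$. Treating the cases $e^{-\Gamma}\le\theta$ and $e^{-\Gamma}>\theta$ separately, we get for all $x\le e^{-\Gamma}$
\[
-\ln\Theta(x)\ge2\bigl(E(1)-E(e^{-\Gamma})\bigr)\ge\min\left\{1,\frac{n\Gamma}{\sqrt{1-\theta}}\right\}.
\]
The multiplier $n/\sqrt{1-\theta}$ exceeds $1$ and is at least $n^2(1+n^2\delta)^{-1/2}\ge n^2e^{-n^2\delta/2}$. By \eqref{eq:budget}, the gap after $J$ rounds is at least $\min\{1,gn^{2J}\alpha^{n^2/2}\}=1$.

Applying $A^{(J)}$ a total of $t=\lceil\ln(1/\alpha\epsilon)\rceil$ times thus leaves a nonzero vector with infidelity at most $e^{-2t}/\alpha\le\epsilon$. Each application costs at most
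\[
(5n)^J\le5n\bigl(g^{-1}\alpha^{-n^2/2}\bigr)^{\frac12+\frac{\ln5}{2\ln n}}\le5n\,\alpha^{-n^2/2}g^{-1/2-1/\ln n}
\]
oracle calls. It also uses $4n\sum_{j<J}(4n+2)^j\le(4n+2)^J$ calls to the preparation circuit or its inverse. For the last claim, let $n\to\infty$ slowly enough that $n^2\ln(2/\alpha)=o(\ln(1/g))$.
\end{proof}

\noindent\textit{Remark.} A Rayleigh quotient can be a poor estimate of the top eigenvalue in any single round. Inequality \eqref{eq:budget} bounds the sum of these errors independently of the number of rounds. Hence most rounds gain the full Chebyshev factor, of order $n^2$.

\begin{proposition}[Optimality of the Exponent]\label{prop:sqrt}
Let $g\le1/64$ and $\epsilon\le1/25$. In every sufficiently large dimension, a postselected algorithm that succeeds on all density matrices with $\lambda_2\le e^{-g}\lambda_1$, from warm starts of overlap at least $1/2$, needs $T\ge\ln(1/\epsilon)/(22\sqrt g)$ calls. This holds even if the spectrum and the warm start are known.
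\end{proposition}

\begin{proof}
Let $\theta=1-2\sqrt g\ge3/4$, and take $L\ge4$ with $\theta^{2L}\le\epsilon$. Put $\theta_1=\sqrt{1-\theta^2}\le\theta$ and $\theta_i=\theta$ for $i\ge2$. For signs $\xi_1,\dots,\xi_L$, let $D$ be the $L\times(L+1)$ matrix with rows $\langle i|-\xi_i\theta_i\langle i-1|$.

The triangle inequality gives $(1-\theta)\|y\|\le\|D^\dagger y\|\le2\|y\|$. Hence $D^\dagger D$ has a one-dimensional kernel, and its other eigenvalues lie in $[4g,4]$. The kernel is spanned by
\[
|\psi_\xi\rangle=|0\rangle+\sum_{i=1}^L\xi_1\cdots\xi_i\,\theta_1\theta^{i-1}|i\rangle,\qquad\langle\psi_\xi|\psi_\xi\rangle=2-\theta^{2L}.
\]
Let $\rho$ be $4I-D^\dagger D$ divided by its trace. This trace is independent of $\xi$ and at least $2L+4\ge12$. Then $\lambda_2/\lambda_1\le1-g$, the dominant eigenvector is $|\psi_\xi\rangle$, and $|0\rangle$ has overlap at least $1/2$. Conjugation by $Z_\xi=\mathrm{diag}(1,\xi_1,\xi_1\xi_2,\dots)$ removes all signs, so the spectrum is independent of $\xi$.

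Split $\rho$ into its diagonal, odd-edge and even-edge parts. Each has norm at most $1/3$ and is a direct sum of blocks that depend on at most one sign. Dilate three times each part to a unitary, block by block, and take the uniform linear combination of the three unitaries. This gives a block-encoding of $\rho$ whose entries are affine in $\xi$. The unnormalised accepted output $\tilde\omega_\xi$ then has entries of degree at most $2T$ in $\xi$.

Let $\bar\omega$ be the normalised average of $Z_\xi\tilde\omega_\xi Z_\xi$ over uniform signs. By the degree bound, $\langle i|\bar\omega|0\rangle=0$ for $i>2T$. By correctness, $\bar\omega$ has fidelity at least $1-\epsilon$ with the normalisation of $|\psi_{(1,\dots,1)}\rangle$. It is therefore within $\sqrt\epsilon$ of that pure state in trace distance, and so also in operator norm. Comparing column $0$ of the two matrices gives
\[
\epsilon\ge\frac14\sum_{2T<i\le L}\theta_1^2\theta^{2i-2}\ge\frac{\theta^{4T}-\theta^{2L}}4 .
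\]
Thus $\theta^{4T}\le5\epsilon\le\sqrt\epsilon$. The claim follows from $\ln(1/\theta)\le\frac83\sqrt g$.
\end{proof}

Table~\ref{tab:compare} compares the upper bounds.

\begin{table}[ht]
\centering\small
\caption{Oracle calls per accepted run, up to constant factors. The last column records magnitude invariance.}
\label{tab:compare}
\begin{tabular}{lllc}
\toprule
Method & Further requirement & Calls & Invariant\\
\midrule
FSPA~\cite{hb} & none & $g^{-1}\ln(1/\alpha\epsilon)$ & yes\\
Bounded filter~\cite{lt} & $\lambda_1$ known & $(\lambda_1g)^{-1}\ln(1/\alpha\epsilon)$ & no\\
Chebyshev~\cite{saad} & gap location known & $g^{-1/2}\ln(1/\alpha\epsilon)$ & no\\
Theorem~\ref{thm:upper} & $K,1/G=\bO(1)$; $K$ copies & $\ln(1/\epsilon)\ln^2(2/g)+\ln(1/\alpha)$ & yes\\
Corollary~\ref{cor:density} & $\lambda_1/\tr\rho=\Omega(1)$ & $\ln(1/\epsilon)\ln^2(2/g)$ & yes\\
Theorem~\ref{thm:warm} & $\alpha\ge g^{o(1)}$; input circuit & $g^{-1/2-o(1)}\ln(1/\epsilon)$ & yes\\
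\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

Magnitude invariance does not force the power-iteration rate. If the leading cluster has bounded size, the postselected call count depends on the gap inside it only through $\ln^2(2G/g)$. The full bound \eqref{eq:main} is optimal in the range of Theorem~\ref{thm:lower}. If the overlap is constant, the optimal gap exponent is $1/2$ with no assumption on the cluster. The FSPA rate remains worst-case optimal when the overlap is small and the cluster is unrestricted.

Several questions remain. The thresholds $\gamma_K$ come from a compactness argument and are not explicit, and the hard instances use repeated eigenvalues. The dependence on $\alpha$ in Theorem~\ref{thm:warm} is large, and we do not know the optimal gap exponent when $\alpha$ is a small fixed power of $g$. Finally, the tolerance of both algorithms to errors in the block-encoding has yet to be analysed.

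\end{document}
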